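\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ic}{\mathbf{j}}
\newcommand{\Rep}{\operatorname{Re}}
\newcommand{\Imp}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Graphical models for probabilistic security and\\ chance-constrained optimal power flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic programming gives an approximation scheme for deterministic optimal power flow (OPF) on trees. Dvijotham et al.\ asked for its probabilistic counterpart, which would compute the probability that a grid with random injections violates its limits. We construct one for the nonlinear AC equations on networks of bounded treewidth. We assume that the power flow Jacobian has a uniformly bounded inverse over the range of the injections, for which a standard solvability condition suffices. The injections have arbitrary finite distributions, independent or coupled by a hidden Markov tree.

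Our first algorithm is deterministic and polynomial in the input size, the stability constant and $1/\epsilon$. It returns a number between the probability that some limit is exceeded by more than $\epsilon$ and the probability that some limit is exceeded at all, however small these are. Our second algorithm solves mixed-integer OPF with a joint chance constraint, up to a tolerance $\epsilon$ in the limits and the normalized substation cost and $\delta$ in the risk. For a fixed stability constant and number of hidden states, its running time on $n$ buses is polynomial in the input size times $\exp((\epsilon^{-1}\log(n/\delta))^{O(1)})$. We show that exponential dependence on a power of $1/\epsilon$ is necessary for this problem under the Exponential Time Hypothesis, already on a path. Both algorithms rest on a separation lemma: despite the feedback between voltages and currents, a subnetwork affects a smoothed security probability only through a short vector of expectations.
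\end{abstract}

\section{Introduction}

A distribution grid with solar generation has to be operated before its injections are known. Two questions follow. How likely is it that some voltage or current leaves its permitted range? And which controls make this unlikely at least cost? The second question is the joint chance-constrained optimal power flow (OPF) problem:
\begin{align*}
\text{minimize}\quad &\text{cost of the controls}+\text{expected cost of power at the substation}\\
\text{subject to}\quad &\Pr[\text{the AC power flow violates at least one limit}]\le\alpha .
\end{align*}

Without uncertainty, network structure makes OPF approximable. Dvijotham, Chertkov, Van Hentenryck, Vuffray and Misra \cite{source} write OPF on a tree as a graphical model, discretize its variables into intervals and run the min-sum algorithm. They obtain a super-optimal, $\epsilon$-feasible solution in time polynomial in $1/\epsilon$. Bienstock and Mu\~noz \cite{BM} prove a similar guarantee for bounded treewidth; see also \cite{hierarchy}. The first open direction in \cite{source} is the sum-product version of this result, that is, computing the probability of a violation. The other two are networks with loops and better representations of messages.

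Replacing minima by sums in the interval algorithm does not work. One realization of the injections is consistent with many assignments of intervals. This is harmless when minimizing, but a sum counts the realization many times. Nor can one simply condition on the voltage at the root of a subtree, since that voltage depends on the random injections inside the subtree.

In this paper we overcome this difficulty and address both questions. We work with networks of bounded treewidth, with finite distributions that are independent or coupled by a hidden Markov tree with $K$ states, and with a uniform voltage stability bound $\kappa$ (Section~\ref{sec:background}). Let $p_\epsilon$ be the probability that some normalized limit is exceeded by more than $\epsilon$.
\begin{itemize}
\item \emph{Inference} (Theorem~\ref{thm:inference}). A deterministic algorithm, polynomial in the input size and $\kappa/\epsilon$, computes $\hat p$ with $p_\epsilon\le\hat p\le p_0$. There is no additive error, so the result applies to arbitrarily rare events. Plain Monte Carlo needs about $1/p_0$ samples to see one violation.
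\item \emph{Optimization} (Theorem~\ref{thm:opt}). For fixed $\kappa$ and $K$, the joint chance-constrained problem has a quasi-polynomial approximation scheme. It finds controls with $p_\epsilon\le\alpha+\delta$ whose cost is at most the optimum, apart from an error $\epsilon$ in the normalized substation cost. Controls may be discrete, may have nonconvex costs, and may change the distribution of the injections.
\item \emph{Lower bounds} (Theorem~\ref{thm:hard}). Under standard complexity assumptions, the cost of inference cannot be polylogarithmic in $1/\epsilon$, and the cost of optimization must be exponential in a power of $1/\epsilon$. So minimizing and summing each admit a fully polynomial scheme in the tolerance, but their combination does not.
\end{itemize}
The limits, the equations and the joint event are treated without linearization or a union bound. In return, we need a stability assumption that \cite{source} does not, and so we say nothing about the probability of voltage collapse. Our exponents are large, and we make no claim of practical efficiency.

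The closest work on inference is by Turitsyn \cite{Turitsyn}, who gives a recursion for the distribution of the largest voltage drop on a linearized feeder, and by Owen, Maximov and Chertkov \cite{OMC}, who give an importance sampler with variance bounds for the DC model with Gaussian injections. For the AC model, Jin, Subramanyam and Maldonado \cite{JSM} develop large-deviation approximations of collapse probabilities. Tail probabilities of a single linear sum have deterministic approximation schemes \cite{SVV}. Approximate counting for tree automata \cite{ACJR} suggests another way around multiple counting, which would be randomized and would add a relative error. Chance-constrained OPF has been treated through the DC model \cite{BCH}, linearization \cite{RA}, polynomial approximation \cite{WRM} and refinements of the union bound \cite{BB}. We know of no earlier algorithm for either AC problem with guarantees of the kind listed above.

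Several of our tools are borrowed. The determinant that corrects for feedback is the one in the Kac--Rice formula \cite{AW}. Compressing a measure while preserving finitely many expectations is Carath\'eodory recombination \cite{LL}. Dynamic programming over rounded vectors of expectations appears in \cite{LD} for linear stochastic problems and in \cite{MCZ} for discrete influence diagrams. Finite expansions of continuous messages are analyzed in \cite{NW} for explicitly given potentials. What we add is Lemma~\ref{lem:sep}, which makes these tools apply when the state is defined implicitly by a nonlinear equation, with messages whose dimension is only polylogarithmic in the size of the network.

Section~\ref{sec:background} states the model. Section~\ref{sec:GM} turns it into a graphical model with short messages. Section~\ref{sec:alg} gives the algorithm and its guarantees, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conc} the open questions. Proofs are in the Appendix.

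\section{Background}\label{sec:background}

We write $\ic=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the maximum norm of a real or complex vector and the induced norm (largest absolute row sum) of a matrix. Lipschitz constants refer to this norm unless stated otherwise, and $|\cdot|_1$ is the $\ell_1$ norm. A prime on a function denotes its Jacobian.

\subsection{AC power flow as a feedback equation}

A power grid is a linear circuit with nonlinear devices attached. We describe it by $n\ge2$ \emph{sites}. Site $i$ has a state $X_i\in\R^d$, such as a bus voltage or a line current. It also has a finite list $\mathcal J_i$ of possible \emph{device laws} $J_i:\R^d\to\R^d$, each giving an injected current as a function of the local state. A \emph{scenario} $\omega=(J_1,\dots,J_n)$ selects one law at each site. Its state solves
\begin{equation}\label{eq:pf}
X=M\,J(X),\qquad J(X)=(J_1(X_1),\dots,J_n(X_n)),
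\end{equation}
where the real matrix $M$ describes the circuit. The engineering limit at site $i$ is $g_i(X_i)\le0$. A function $c_0(X_1)$ gives the normalized cost of power at the substation, which is site~1.

\begin{assumption}[Stability]\label{as:stable}
A number $\kappa\ge1$ is given with the following properties.
\begin{enumerate}
\item $\|M\|\le\kappa$. All device laws, all $g_i$ and $c_0$ are $\kappa$-Lipschitz and bounded in norm by $\kappa$.
\item For each site there is a closed convex set $\mathcal D_i\ni0$ of $d\times d$ matrices that contains the Jacobian of every law in $\mathcal J_i$ almost everywhere. For every block-diagonal $D$ with blocks $D_i\in\mathcal D_i$, the matrix $\Id-MD$ is invertible and $\|(\Id-MD)^{-1}\|\le\kappa$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Structure]\label{as:rank}
A rooted binary tree whose leaves are the sites is given. The set of sites below a node is called a \emph{cluster}. For each cluster $S$ with complement $T$, the blocks $M_{ST}$ and $M_{TS}$ have rank at most $r$.
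\end{assumption}

Throughout, $d,r\ge1$ are fixed, and constants and the degrees of polynomials may depend on them. The device laws need not be smooth, and the limits need not be convex.

\begin{lemma}\label{lem:unique}
For every set $S$ of sites, every choice of laws on $S$ and every real vector $b$, the equation $X_S=M_{SS}J_S(X_S)+b$ has a unique solution, which is $\kappa$-Lipschitz in $b$. In particular, each scenario has a unique state.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

We now check that the usual AC model is a special case. Let the substation voltage be fixed. Let $Y$ be the admittance matrix restricted to the other buses, assume it is invertible, and put $Z=Y^{-1}$. Bus $j$ injects a constant complex power $s_j$, and hence the current $\overline{s_j}/\overline{V_j}$. Fix a reference solution $(\hat V,\hat s)$ with nonzero voltages. Suppose that $|\hat s_j|\le\hat\sigma_j$ and that every injection that can occur satisfies $|s_j-\hat s_j|\le\sigma_j$. Define
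\[
\Lambda_{ij}=\frac{Z_{ij}}{\hat V_i\overline{\hat V_j}},\qquad
\gamma_0=\max_i\sum_j|\Lambda_{ij}|\hat\sigma_j,\qquad
\gamma_1=\max_i\sum_j|\Lambda_{ij}|\sigma_j .
\]

\begin{lemma}\label{lem:AC}
Suppose that the graph on the non-substation buses has treewidth $k$ and that $\gamma_0+2\sqrt{\gamma_1}<1$. Choose $0<\rho<(1-\gamma_0)/2$ with $\gamma_1\le\rho(1-\gamma_0-\rho)$, and put $\theta=(\gamma_0+\rho)/(1-\rho)<1$. Then each injection vector has a unique AC solution with $|V_j/\hat V_j-1|\le\rho$ for all $j$. This solution, with limits on voltage magnitudes and line currents, is described by \eqref{eq:pf}. Assumptions~\ref{as:stable} and~\ref{as:rank} hold with $d=2$, $r=2k+4$ and $\kappa=3/(1-\theta)$, provided $c_0$ is normalized accordingly.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

The existence and uniqueness statement is of a known type. At the no-load reference point the hypothesis reads $\gamma_1<1/4$, which is the condition of Wang, Bernstein, Le Boudec and Paolone \cite[Corollary~1]{WBLP}. Nothing is assumed about resistance-to-reactance ratios or the direction of flows. In this model, a voltage violation is measured relative to $|\hat V_j|$. A current violation is measured relative to a scale $A_\ell$ specific to the line. On a radial feeder without shunts or transformers, $A_\ell$ is comparable to the total rated current of the devices downstream.

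\subsection{Chance-constrained OPF}

Site $i$ has a finite menu $\mathcal U_i$ of decisions with costs $c_i(u_i)$. To allow spatial correlation, each cluster $S$ carries a hidden state $\xi_S\in\{1,\dots,K\}$, which may represent the weather. The root state has distribution $\pi$. Given $\xi_S=\xi$, the states of the two children of $S$ are drawn from a table $\pi_S(\xi_1,\xi_2\mid\xi)$. At leaf $i$, the device law is drawn from a table $\pi_i(J_i\mid\xi,u_i)$. These draws are otherwise independent.

Independent injections correspond to $K=1$. By the junction tree construction, a Markov random field on the network graph with $q$ values per bus is the case $K\le q^{k+1}$. A decision may shift an injection, curtail a load, or select a local control law.

For a decision vector $u$ define
\[
p_\epsilon(u)=\Pr\nolimits_u\Big[\max_i g_i(X_i)>\epsilon\Big],\qquad
\mathrm{Cost}(u)=\sum_{i=1}^n c_i(u_i)+\lambda\,\E_u\,c_0(X_1),
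\]
where $\lambda\ge0$. The joint chance-constrained OPF problem is
\begin{equation}\label{eq:ccopf}
\OPT=\min\{\mathrm{Cost}(u):\ p_0(u)\le\alpha\}.
\end{equation}
All numerical data are rational. The device laws, the $g_i$ and $c_0$ can be evaluated at rational points in time polynomial in the input size, the length of the point and the number of bits requested. We write $\mathcal L$ for the input size and count bit operations.

\section{Probabilistic Security as a Graphical Model}\label{sec:GM}

Fix tolerances $\epsilon,\delta\in(0,1)$ and set
\begin{equation}\label{eq:Q}
Q=\left\lceil \frac{C_0\,\kappa}{\epsilon}\log_2\frac n\delta\right\rceil,\qquad
\eta=\frac{\epsilon\delta}{96\,\kappa n},
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $d$ and $r$. Then $e^{-Q/2}\le\eta$. Moreover, $Q\ge C\kappa/\epsilon$ for each of the finitely many constants $C=C(d,r)$ that occur below.

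\subsection{Analytic weights}

We first replace the indicator of security by an analytic function. Let $\varphi$ be a device law, a limit function or $c_0$. Let $\varphi^\flat(x)$ be the value of $\varphi$ at the point of $Q^{-10}\mathbb Z^d$ nearest to $x$. Let $\tilde\varphi$ be the convolution of $\varphi^\flat$ with the Gaussian density of standard deviation $Q^{-5}$ in each coordinate. This is an entire function. We use two families of local weights, one for security and one for cost:
\begin{equation}\label{eq:weights}
w^1_i=\exp\Big(-e^{\,Q(\tilde g_i-\epsilon/2)}\Big);\qquad
w^2_1=\frac{\tilde c_0}{2\kappa},\quad w^2_i=1\ \ (i\ne1).
\end{equation}
For a scenario $\omega$, let $\tilde X$ solve $\tilde X=M\tilde J(\tilde X)$ and put
\[
W^\nu(\omega)=\prod_{i=1}^n w^\nu_i(\tilde X_i),\qquad \nu=1,2 .
\]
The double exponential in \eqref{eq:weights} has modulus at most $1$ on a complex strip. A product of $n$ such factors therefore obeys the same bound, and this keeps the messages short.

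\begin{lemma}\label{lem:smooth}
Let $t=Q^{-15}$.
\begin{enumerate}
\item On the tube $\|\Imp z\|<t$ we have $\|\tilde\varphi\|\le2\kappa$, $\|\tilde\varphi'\|\le2\kappa$ and $|w_i^\nu|\le1$.
\item For every set $S$ of sites and every complex $b$ with $\|\Imp b\|<t/(4\kappa)$, the equation $X_S=M_{SS}\tilde J_S(X_S)+b$ has a unique solution with $\|\Imp X_S\|<t$. It is holomorphic in $b$ and real for real $b$. Throughout the tube, $\|(\Id-M_{SS}\tilde J_S')^{-1}\|\le2\kappa$.
\item For every scenario, $|2\kappa W^2-c_0(X_1)|\le\epsilon/4$. For every decision vector $u$,
\begin{equation}\label{eq:sandwich}
p_\epsilon(u)-\delta/4\ \le\ 1-\E_uW^1\ \le\ p_0(u)+\delta/4 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\subsection{Separating a cluster from the rest of the network}\label{sec:sep}

Fix a cluster $S$ with complement $T$. We factor the off-diagonal blocks through $\R^r$:
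\begin{equation}\label{eq:factor}
M_{ST}=U_SF_T,\qquad M_{TS}=U_TF_S,\qquad \|U_S\|,\|U_T\|\le r,\quad \|F_S\|,\|F_T\|\le\kappa .
\end{equation}
To do so we use the maximal volume principle \cite{GT}. Choose a column basis of $M_{ST}$, and then the rows that maximize the modulus of the corresponding square minor. Let $F_T$ consist of these rows of $M_{ST}$. By Cramer's rule, every row of $M_{ST}$ is a combination of them with coefficients in $[-1,1]$, and these coefficients form $U_S$. Pad with zeros if the rank is below $r$, and treat $M_{TS}$ in the same way. For fixed $r$ this takes polynomial time.

For $x\in\R^r$, let $X_S(x)$ solve $X_S=M_{SS}\tilde J_S(X_S)+U_Sx$. The \emph{response} and the \emph{weights} of the cluster are
\[
f_S(x)=F_S\,\tilde J_S(X_S(x)),\qquad w^\nu_S(x)=\prod_{i\in S}w_i^\nu(X_i(x)).
\]
They depend only on the part $\omega_S$ of the scenario. Define $X_T(y)$, $f_T(y)$ and $w_T^\nu(y)$ symmetrically. The full network selects the point at which $x=f_T(y)$ and $y=f_S(x)$, and there $W^\nu=w_S^\nu(x)w_T^\nu(y)$. This point depends nonlinearly on both halves of the scenario. Nevertheless, the dependence of $W^\nu$ on the two halves is almost bilinear in a small number of features.

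\begin{lemma}[Separation]\label{lem:sep}
There is an integer $N=Q^{O(r)}$ with the following property. For every cluster $S$ there are vectors $\Phi_S(\omega_S)\in\mathbb Q^N$ and $\Gamma_S^\nu(\omega_T)\in\R^N$ with $\|\Phi_S\|\le N$ and $|\Gamma_S^\nu|_1\le N$ such that
\begin{equation}\label{eq:sep}
\big|W^\nu(\omega_S,\omega_T)-\langle\Phi_S(\omega_S),\Gamma_S^\nu(\omega_T)\rangle\big|\le\eta
\end{equation}
for all scenarios and $\nu=1,2$. The vector $\Phi_S(\omega_S)$ can be computed in time $\poly(\mathcal L,Q)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

We call $\Phi_S(\omega_S)$ the \emph{signature} of $\omega_S$. Up to rounding, its entries are
\begin{equation}\label{eq:signature}
w_S^\nu(x)\ \chi\big(y-f_S(x)\big)\ \det\big(f_S'(x)_{EE'}\big),
\end{equation}
where $(x,y)$ runs over a grid, $\chi$ is a fixed approximation of the delta function, and $E,E'\subseteq\{1,\dots,r\}$ have equal size. The empty minor equals $1$. On a radial feeder, $x$ plays the role of the voltage at a cut and $y$ that of the current through it. The expectations of the entries with $E=E'=\emptyset$ then form the table that a naive sum-product algorithm would pass. The other entries record how the current reacts to the voltage. They are what is needed to count each scenario once.

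\section{Finite Algorithm based on Scenario Messages}\label{sec:alg}

A \emph{message} at a cluster $S$ is a family $\mu=(\mu_\xi)_{\xi=1}^K$ of probability measures on the scenarios of $S$. For a decision $u$ on $S$, the exact message $P_u$ consists of the conditional distributions of $\omega_S$ given $\xi_S=\xi$. Its support can be exponentially large. We replace it by a short list of weighted scenarios.

\subsection{Operators}

\emph{Merge.} If $S$ has children $S_1,S_2$ with messages $\mu^1,\mu^2$, put
\[
(\mu^1*\mu^2)_\xi=\sum_{\xi_1,\xi_2}\pi_S(\xi_1,\xi_2\mid\xi)\ \mu^1_{\xi_1}\otimes\mu^2_{\xi_2}.
\]
Exact messages satisfy $P_{(u^1,u^2)}=P_{u^1}*P_{u^2}$.

\emph{Compress.} For each $\xi$, consider the probability measures on the support of $\mu_\xi$ that have the same mean signature as $\mu_\xi$. They form a nonempty polytope with $N+1$ equations. Compute a vertex, which has at most $N+1$ atoms. Round its weights down to multiples of $2^{-q}$, where $q=\lceil\log_2(2(N+1)/\eta)\rceil$, and give the remaining mass to one of its atoms.

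\emph{Key.} The key of $\mu$ is the integer vector $\big(\lfloor (N/\eta)\,\E_{\mu_\xi}\Phi_S\rfloor\big)_{\xi=1}^K$, rounded entrywise.

Algorithm~\ref{alg:main} combines these operators. When every menu has one element, it stores a single message per cluster and is the sum-product algorithm that we set out to find.

\begin{algorithm}
\caption{Dynamic programming with scenario messages}\label{alg:main}
\begin{algorithmic}
\For{each cluster $S$, children before parents}
\If{$S=\{i\}$}
\State form the candidates $(u,c_i(u),P_u)$ for $u\in\mathcal U_i$
\Else
\State form $((u^1,u^2),\,c^1+c^2,\,\mu^1*\mu^2)$ for all pairs of records stored at the two children
\EndIf
\State compress the message of every candidate
\State for each key that occurs, store one cheapest candidate as a record at $S$
\EndFor
\For{each record $(u,c,\mu)$ at the root}
\State compute $\hat W^\nu$ within $\eta$ of $\sum_\xi\pi(\xi)\,\E_{\mu_\xi}W^\nu$ for $\nu=1,2$
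\State $\hat p\gets1-\hat W^1$, \quad $\hat c\gets c+2\kappa\lambda\hat W^2$
\EndFor
\State \Return a record minimizing $\hat c$ subject to $\hat p\le\alpha+\delta/2$, or ``infeasible'' if there is none
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

\begin{theorem}[Probabilistic security analysis]\label{thm:inference}
Suppose that Assumptions~\ref{as:stable} and~\ref{as:rank} hold with fixed $d$ and $r$, and fix a decision vector $u$. There are deterministic algorithms with the following guarantees.
\begin{enumerate}
\item In time $\poly(\mathcal L,\kappa/\epsilon,\log(1/\delta))$, compute $\hat p$ with $p_\epsilon(u)-\delta\le\hat p\le p_0(u)+\delta$. No message needs more than $(\kappa\epsilon^{-1}\log(n/\delta))^{O(r)}$ scenarios per hidden state after compression.
\item In time $\poly(\mathcal L,\kappa/\epsilon)$, compute $\hat p$ with
\[
p_\epsilon(u)\le\hat p\le p_0(u).
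\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Joint chance-constrained OPF]\label{thm:opt}
Suppose that Assumptions~\ref{as:stable} and~\ref{as:rank} hold with fixed $d$ and $r$. Algorithm~\ref{alg:main} either correctly reports that \eqref{eq:ccopf} is infeasible or returns a decision vector $u$, with the following guarantees.
\begin{enumerate}
\item \emph{Risk:} $p_\epsilon(u)\le\alpha+\delta$.
\item \emph{Cost:} $\mathrm{Cost}(u)\le\OPT+\lambda\epsilon$. In particular, $u$ is super-optimal if $\lambda=0$.
\item \emph{Running time:} at most $\poly(\mathcal L)\cdot\exp\big(K\,Q^{O(r)}\big)$, where $Q=O(\kappa\epsilon^{-1}\log(n/\delta))$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of both theorems]
See Appendix~\ref{app:main}.
\end{proof}

By Lemma~\ref{lem:AC}, both theorems apply to radial and bounded-treewidth AC networks with $\gamma_0+2\sqrt{\gamma_1}<1$.

\begin{remark}[Conservative versions]
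Replacing $g_i$ by $g_i+\epsilon$ in Theorem~\ref{thm:inference}(2) gives a rigorous upper bound on $p_0(u)$. Making the same replacement in Theorem~\ref{thm:opt}, with $\alpha-\delta$ in place of $\alpha$, gives a decision that satisfies $p_0(u)\le\alpha$ exactly whenever the tightened problem is feasible. Its cost is at most the tightened optimum plus $\lambda\epsilon$.
\end{remark}

\begin{remark}[Continuous data]
By Lemma~\ref{lem:unique}, changing every law by at most $\epsilon/\kappa^3$ in the supremum norm changes each $g_i(X_i)$ and $c_0(X_1)$ by at most $\epsilon$. In the setting of Lemma~\ref{lem:AC}, continuous injections can therefore be rounded to $O(\kappa^6/\epsilon^2)$ admissible values per bus. Likewise, a continuous set-point that is added to a random injection can be restricted to the cheapest point in each cell of such a grid. If the cell probabilities and the cheapest points are supplied, the theorems extend to these models with $\epsilon$ multiplied by a constant.
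\end{remark}

\section{Lower Bounds}\label{sec:lower}

Neither dependence on $\epsilon$ can be improved qualitatively, even on very simple networks.

\begin{theorem}\label{thm:hard}
Consider AC networks that are paths of identical resistive lines, with independent constant-power injections and a single current limit, and that satisfy Lemma~\ref{lem:AC} with $\kappa\le6$.
\begin{enumerate}
\item Computing $\hat p\in[p_\epsilon,p_0]$ is $\#\mathrm P$-hard when $\epsilon$ is given in binary.
\item Consider the task of finding $u$ with $p_\epsilon(u)\le2\alpha$, given that some decision has $p_0\le\alpha$. It cannot be solved in time $\poly(\mathcal L,1/\epsilon,1/\alpha)$ unless $\mathrm P=\mathrm{NP}$. It cannot be solved in time $2^{o(\epsilon^{-1/3})}\poly(\mathcal L,1/\alpha)$ unless the Exponential Time Hypothesis fails.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
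\end{proof}

Theorem~\ref{thm:opt} with $\delta=\alpha$ solves the task in part 2. Thus the dependence $\exp(\epsilon^{-O(1)})$ in that theorem is optimal up to the exponent.

\section{Conclusions}\label{sec:conc}

On uniformly stable AC networks of bounded treewidth, the probability of a limit violation can be computed in polynomial time, with a tolerance in the limits and no further error. The same messages give a quasi-polynomial scheme for joint chance-constrained OPF when the stability constant and the number of hidden states are fixed. Three questions remain open.
\begin{enumerate}
\item For fixed $\epsilon$ and $\delta$, can the running time in Theorem~\ref{thm:opt} be made polynomial in $n$? Our lower bound does not exclude this.
\item Can stability be required only of the secure scenarios? This would allow collapse to be counted as a failure.
\item How small can the signatures be? The grid in our proof is far from optimized.
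\end{enumerate}

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:unique} and~\ref{lem:AC}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Take $D$ as in Assumption~\ref{as:stable} with zero blocks outside $S$. Then $\Id-MD$ is block triangular, so $(\Id-M_{SS}D_S)^{-1}$ is a diagonal block of its inverse and has norm at most $\kappa$.

For any points $x_1,x_2$ we have $J_i(x_1)-J_i(x_2)=D_i(x_1-x_2)$ for some $D_i\in\mathcal D_i$. Indeed, the Jacobian of a mollification of $J_i$ lies in $\mathcal D_i$ everywhere. Integrate it along the segment, and pass to a convergent subsequence as the mollifier shrinks. Hence solutions for $b_1$ and $b_2$ differ by $(\Id-M_{SS}D_S)^{-1}(b_1-b_2)$. This gives uniqueness and the Lipschitz bound. Existence follows from Brouwer's theorem, since $J_S$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:AC}]
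\emph{Buses.} Identify $\R^2$ with $\Com$ and write $V_j=\hat V_j(1+X_j)$. The AC equations become
\[
X_i=\sum_j\Lambda_{ij}\Big(\frac{\overline{s_j}}{1+\overline{X_j}}-\overline{\hat s_j}\Big).
\]
Let $\Pi$ be the projection onto the disc of radius $\rho$. Put
\[
m_j=\frac{\hat\sigma_j+\sigma_j}{(1-\rho)^2},\qquad M_{ij}=\Lambda_{ij}m_j,\qquad
J_j(X)=\frac1{m_j}\Big(\frac{\overline{s_j}}{1+\overline{\Pi X}}-\overline{\hat s_j}\Big),
\]
with $J_j=0$ if $m_j=0$. With respect to the modulus, $J_j$ is $1$-Lipschitz and $m_j|J_j|\le(\sigma_j+\rho\hat\sigma_j)/(1-\rho)\le m_j$. Any solution of \eqref{eq:pf} therefore has
\[
|X_i|\le(\gamma_1+\rho\gamma_0)/(1-\rho)\le\rho .
\]
So $\Pi$ is inactive, and the solutions of \eqref{eq:pf} are exactly the AC solutions in the stated region. Since $\gamma_0+\gamma_1\le(\gamma_0+\rho)(1-\rho)$, we also have $\sum_j|M_{ij}|\le\theta$. Take $g_j=\max(|V_j|-V_j^U,\,V_j^L-|V_j|)/|\hat V_j|$, clipped to $[-1,1]$.

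\emph{Lines and substation.} The deviation of a line current $I_\ell$ from its reference value is a linear combination of the voltage deviations at the ends of the line. It thus has the form $\sum_jH_{\ell j}J_j(X_j)$. Let $A_\ell$ be a rational number between $\sum_j|H_{\ell j}|$ and twice this sum. Add a site whose state is the deviation divided by $A_\ell$. Give it the law $0$, a zero column in $M$, and the limit $g_\ell=(|I_\ell|-I_\ell^{\max})/A_\ell$, clipped to $[-1,1]$. (If $A_\ell=0$, the current is constant and $g_\ell=\pm1$ records whether it violates its limit.) Add a site for the total substation current in the same way. This current determines the substation power, because the substation voltage is fixed.

\emph{Stability.} Let $\mathcal D_j$ be the set of matrices of Euclidean operator norm at most $1$ at buses, and $\{0\}$ at other sites. Use for the moment the norm given by the largest modulus over the sites. Then $M$ has norm at most $1$ and $DM$ has norm at most $\theta$. Hence
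\[
(\Id-MD)^{-1}=\Id+M(\Id-DM)^{-1}D
\]
has norm at most $2/(1-\theta)$. Passing to $\|\cdot\|$ costs a factor $\sqrt2$, so Assumption~\ref{as:stable} holds with $\kappa=3/(1-\theta)$. Uniqueness follows from Lemma~\ref{lem:unique}.

\emph{Structure.} Take a rooted tree decomposition of width $k$. Attach each bus or line site as a new leaf to a bag containing its non-substation buses, and attach the substation site anywhere. Duplicate bags to make the tree binary, delete branches without sites, and suppress nodes with one child.

Consider the cluster $S$ below a node. Let $\mathcal A$ be the union of the bags at or below the node. Let $\mathcal B$ be the union of its own bag and all bags not below it. Then $|\mathcal A\cap\mathcal B|\le k+1$, and no line joins $\mathcal A\setminus\mathcal B$ to $\mathcal B\setminus\mathcal A$. Apart from the two real rows of the substation site, $M_{ST}$ factors through $Z_{\mathcal{AB}}$ and $M_{TS}$ factors through $Z_{\mathcal{BA}}$.

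The rank bound is now an instance of the nullity theorem \cite{SN}. If a vector $V$ is supported on $\mathcal B\setminus\mathcal A$, then $YV$ is supported on $\mathcal B$, and $Z_{\mathcal{AB}}(YV)_{\mathcal B}=V_{\mathcal A}=0$. As $Y$ is injective, the kernel of $Z_{\mathcal{AB}}$ has dimension at least $|\mathcal B\setminus\mathcal A|$. Its complex rank is therefore at most $k+1$, and the same holds for $Z_{\mathcal{BA}}$. Hence $r=2(k+1)+2$ suffices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Write $h=Q^{-5}$ and let $G_h$ be the Gaussian density used in the smoothing. The letter $C$ denotes constants depending only on $d$.

\emph{Part 1.} For $\|y\|\le h$ we have $|G_h(x+\ic y)|\le e^{d/2}G_h(x)$. So $\|\tilde\varphi\|\le C\kappa$ on the tube of width $h$. By Cauchy's estimates, the second derivatives of $\tilde\varphi$ are at most $C\kappa h^{-2}$ on the tube of width $h/2$. Also $\|\varphi^\flat-\varphi\|\le\kappa Q^{-10}$. At real points this gives
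\begin{equation}\label{eq:realbounds}
\|\tilde\varphi\|\le\kappa,\qquad \|\tilde\varphi-\varphi\|\le C\kappa h,\qquad
\|\tilde\varphi'-G_h*\varphi'\|\le C\kappa Q^{-10}/h\le Q^{-4}.
\end{equation}
For $\|\Imp z\|<t$ we have $\|\tilde\varphi'(z)-\tilde\varphi'(\Rep z)\|\le C\kappa h^{-2}t\le Q^{-4}$, and so
\begin{equation}\label{eq:jac}
\|\tilde\varphi'(z)-(G_h*\varphi')(\Rep z)\|\le2Q^{-4}.
\end{equation}
Since $\|G_h*\varphi'\|\le\kappa$, we get $\|\tilde\varphi'\|\le2\kappa$ and then $\|\tilde\varphi\|\le2\kappa$ on the tube. In particular $|w_i^2|\le1$. Finally, $Q|\Imp\tilde g_i|\le2\kappa Qt<\pi/2$. The inner exponential in \eqref{eq:weights} thus has positive real part, and $|w_i^1|\le1$.

\emph{Part 2.} By convexity, $G_h*J_i'$ takes values in $\mathcal D_i$. By \eqref{eq:jac}, all Jacobians of $\tilde J_i$ on the tube, and all their averages, lie within $2Q^{-4}$ of $\mathcal D_i$. Since $2\kappa^2Q^{-4}\le1/2$, a Neumann series shows that $\|(\Id-M_{SS}D_S)^{-1}\|\le2\kappa$ for all such blocks. The tube is convex. Integrating along segments therefore shows that solutions in the tube are unique and $2\kappa$-Lipschitz in $b$.

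For real $b$, Brouwer's theorem gives a real solution. For complex $b$, continue it along $\Rep b+\ic s\Imp b$, $0\le s\le1$, by the implicit function theorem. The solution moves by at most $2\kappa\|\Imp b\|<t/2$. It therefore stays in a compact subset of the tube, and the continuation reaches $s=1$. Holomorphy follows from the implicit function theorem and uniqueness.

\emph{Part 3.} We have $\tilde X=MJ(\tilde X)+M(\tilde J-J)(\tilde X)$. Lemma~\ref{lem:unique} and \eqref{eq:realbounds} give $\|\tilde X-X\|\le C\kappa^3h$. Hence
\[
|\tilde g_i(\tilde X_i)-g_i(X_i)|\le C\kappa^4h\le\epsilon/4,
\]
and likewise for $c_0$. Always $0\le W^1\le1$. If all $g_i(X_i)\le0$, then $W^1\ge1-ne^{-Q\epsilon/4}\ge1-\delta/4$. If some $g_i(X_i)>\epsilon$, then $W^1\le\exp(-e^{Q\epsilon/4})\le\delta/4$. Taking expectations proves \eqref{eq:sandwich}. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

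Fix a scenario and $\nu$, which we omit from the notation. The idea is to average over artificial mismatches in the two interface equations, and then to change variables from the mismatches to the interface values.

We use the following standard estimate twice (compare \cite{TW}). Suppose that $\phi$ is holomorphic near the tube $\|\Imp z\|\le a$ in $\Com^{2r}$ and satisfies there
\[
|\phi(z)|\le A\exp\Big(-\sum_j(|\Rep z_j|-R)_+^2\Big).
\]
Shifting the $j$th contour to $\Imp z_j=-a\operatorname{sign}\psi_j$ shows that $\hat\phi(\psi)=\int\phi(z)e^{-\ic\psi\cdot z}dz$ satisfies
\begin{equation}\label{eq:fourier}
|\hat\phi(\psi)|\le A(2R+2)^{2r}e^{-a|\psi|_1}.
\end{equation}

\paragraph{Step 1: analyticity.}
Put $a=Q^{-17}$, so that $ra<t/(4\kappa)$. By Lemma~\ref{lem:smooth} and \eqref{eq:factor}, the functions $f_S$ and $w_S$ are holomorphic near the tube $\|\Imp x\|\le a$. Moreover,
\[
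f_S'=F_S\tilde J_S'(\Id-M_{SS}\tilde J_S')^{-1}U_S .
\]
On this tube we therefore have
\begin{equation}\label{eq:fbounds}
|w_S|\le1,\qquad\|f_S\|\le2\kappa^2\le Q^2,\qquad\|f_S'\|\le4r\kappa^3\le Q^3 .
\end{equation}
The same holds for $T$. For $\zeta=(\zeta_1,\zeta_2)\in\Com^r\times\Com^r$, let $X^\zeta$ solve
\begin{equation}\label{eq:offset}
X=M\tilde J(X)+(U_S\zeta_1,\,U_T\zeta_2),
\end{equation}
and put $H(\zeta)=\prod_iw_i(X_i^\zeta)$. Then $H$ is holomorphic near the tube of width $a$, with $|H|\le1$ and $H(0)=W$.

\paragraph{Step 2: reproducing $H(0)$.}
Let $B=Q^{18}$, and for $z\in\Com^r$ define
\[
\chi(z)=\prod_{j=1}^r\frac{\sin Bz_j}{\pi z_j}\,e^{-z_j^2}.
\]
Apply \eqref{eq:fourier} to $\phi(\zeta)=H(\zeta)e^{-\zeta\cdot\zeta}$, with $A=2$ and $R=0$. By Fourier inversion,
\[
W=(2\pi)^{-2r}\int_{\R^{2r}}\hat\phi,\qquad
\mathcal I:=\int_{\R^{2r}}H(\zeta)\chi(\zeta_1)\chi(\zeta_2)\,d\zeta=(2\pi)^{-2r}\int_{[-B,B]^{2r}}\hat\phi .
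\]
Since $aB=Q$, it follows that
\begin{equation}\label{eq:err1}
|W-\mathcal I|\le Q^{O(r)}e^{-Q}.
\end{equation}

\paragraph{Step 3: change of variables.}
Define $\Psi:\R^{2r}\to\R^{2r}$ by
\[
\Psi(x,y)=\big(x-f_T(y),\ y-f_S(x)\big).
\]
If $\zeta=\Psi(x,y)$, then $(X_S(x),X_T(y))$ solves \eqref{eq:offset} by \eqref{eq:factor}, and so it equals $X^\zeta$. Consequently $H(\Psi(x,y))=w_S(x)w_T(y)$, and
\begin{equation}\label{eq:inverse}
x=F_T\tilde J_T(X_T^\zeta)+\zeta_1,\qquad y=F_S\tilde J_S(X_S^\zeta)+\zeta_2 .
\end{equation}
Conversely, given a real $\zeta$, define $x,y$ by \eqref{eq:inverse}. Then $X_S^\zeta=X_S(x)$ and $X_T^\zeta=X_T(y)$ by uniqueness, and hence $\Psi(x,y)=\zeta$. So $\Psi$ is a diffeomorphism.

It differs from the identity by a bounded map, so it is properly homotopic to the identity and has degree one. Its Jacobian determinant $\det(\Id-f_S'(x)f_T'(y))$ is therefore positive, and no absolute value appears when we change variables:
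\begin{align}
\mathcal I&=\int_{\R^{2r}}\Theta(x,y)\,dx\,dy,\nonumber\\
\Theta(x,y)&=w_S(x)\,w_T(y)\,\chi(y-f_S(x))\,\chi(x-f_T(y))\,\det\big(\Id-f_S'(x)f_T'(y)\big).\label{eq:Theta}
\end{align}
Expansion in principal minors and the Cauchy--Binet formula give
\begin{equation}\label{eq:CB}
\det(\Id-f_S'f_T')=\sum_{|E|=|E'|}(-1)^{|E|}\det\big((f_S')_{EE'}\big)\det\big((f_T')_{E'E}\big).
\end{equation}
Thus $\Theta(x,y)$ is a sum of at most $4^r$ products of a function of $\omega_S$ and a function of $\omega_T$.

\paragraph{Step 4: discretization.}
Consider $\Theta$ on the narrower tube of width $a'=Q^{-22}$. The responses are real at real points. By \eqref{eq:fbounds}, the arguments of $\chi$ in \eqref{eq:Theta} have imaginary parts at most $a'+Q^3a'\le1/B$. For a scalar $z$ with $|\Imp z|\le1/B$,
\[
\Big|\frac{\sin Bz}{z}\Big|=\Big|\int_0^B\cos(sz)\,ds\Big|\le eB .
\]
Together with \eqref{eq:fbounds}, this shows that on the narrower tube
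\[
|\Theta(z)|\le Q^{O(r)}\exp\Big(-\sum_j(|\Rep z_j|-Q^2)_+^2\Big),\qquad z=(x,y).
\]
Let $\Delta=Q^{-23}$. Poisson summation and \eqref{eq:fourier} give
\[
\Big|\mathcal I-\Delta^{2r}\sum_{z\in\Delta\mathbb Z^{2r}}\Theta(z)\Big|
\le Q^{O(r)}\sum_{m\in\mathbb Z^{2r}\setminus\{0\}}e^{-2\pi Q|m|_1}\le Q^{O(r)}e^{-Q}.
\]
The terms with $\|z\|>2Q^2$ contribute at most $Q^{O(r)}e^{-Q}$ as well. The remaining grid has $Q^{O(r)}$ points and does not depend on the scenario.

Index the coordinates of $\Phi_S$ by $\nu$, a point $(x,y)$ of this grid and a pair $(E,E')$, and define them by \eqref{eq:signature}. On the coordinates with index $\nu$, let $\Gamma_S^\nu$ have the entries
\[
\Delta^{2r}(-1)^{|E|}\,w_T^\nu(y)\,\chi(x-f_T(y))\,\det\big(f_T'(y)_{E'E}\big),
\]
and let its other entries be zero. The dimension, $\|\Phi_S\|$ and $|\Gamma_S^\nu|_1$ are all $Q^{O(r)}$. Choose $N$ to exceed each of them by at least one, and pad with zeros. By \eqref{eq:err1}--\eqref{eq:CB}, the error in \eqref{eq:sep} is $Q^{O(r)}e^{-Q}$, which is at most $\eta/2$ when $C_0$ is large. Finally, replace $\Phi_S$ by the output of a fixed deterministic routine that approximates each entry within $\eta/(2N)$. This adds at most $\eta/2$ to the error.

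\paragraph{Step 5: computation.}
A smoothed function is a sum, over grid cells, of a value of $\varphi$ times a product of differences of error functions. Its value and Jacobian at a real point can be computed to $O(Q)$ bits from the $Q^{O(d)}$ cells within distance $Qh$.

To find $X_S(x)$, apply the damped Newton method to the residual
\[
\mathcal R(X)=X-M_{SS}\tilde J_S(X)-U_Sx,
\]
starting from $X=U_Sx$, where $\|\mathcal R\|\le\kappa^2$. The inverse Jacobian of $\mathcal R$ has norm at most $2\kappa$, and its second derivative has norm at most $Q^{12}$. While $\|\mathcal R\|\le\kappa^2$, a step of size $s$ multiplies $\|\mathcal R\|$ by at most $1-s+Q^{16}s^2$. With $s=Q^{-17}$ this is at most $1-s/2$. So $Q^{O(1)}$ steps give $O(Q)$ bits of $X_S(x)$. Rounding each step to $O(Q)$ bits, with a larger constant, adds only a geometric sum of errors.

The expressions \eqref{eq:signature} are $nQ^{O(r)}$-Lipschitz functions of $X_S$, so this precision suffices. The total time is $\poly(\mathcal L,Q)$. The same procedure evaluates $W^\nu(\omega)$. \qed

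\subsection{Proofs of Theorems~\ref{thm:inference} and~\ref{thm:opt}}\label{app:main}

We measure the distance between two messages by their effect in the worst environment. For a cluster $S$ with complement $T$, put
\[
\dist_S(\mu,\mu')=\max_{\xi,\ \nu,\ \omega_T}\big|\E_{\mu_\xi}W^\nu(\cdot,\omega_T)-\E_{\mu'_\xi}W^\nu(\cdot,\omega_T)\big| .
\]
This is a pseudometric, and Lemma~\ref{lem:sep} gives
\begin{equation}\label{eq:dist}
\dist_S(\mu,\mu')\le2\eta+N\max_\xi\|\E_{\mu_\xi}\Phi_S-\E_{\mu'_\xi}\Phi_S\| .
\end{equation}

\paragraph{The operators.} We need three facts.
\begin{enumerate}
\item[(a)] Compression moves a message by at most $3\eta$. Passing to a vertex costs $2\eta$ by \eqref{eq:dist}. Rounding changes the weights by at most $\eta$ in $\ell_1$ norm, and $|W^\nu|\le1$.
\item[(b)] Two messages with the same key are within $3\eta$, again by \eqref{eq:dist}.
\item[(c)] Merging does not amplify errors:
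\[
\dist_S(\mu^1*\mu^2,\ \bar\mu^1*\bar\mu^2)\le\dist_{S_1}(\mu^1,\bar\mu^1)+\dist_{S_2}(\mu^2,\bar\mu^2).
\]
To see this, condition on $(\xi_1,\xi_2)$ and replace one factor at a time. When the first factor is replaced, $(\omega_{S_2},\omega_T)$ is an environment for $S_1$ that is independent of $\omega_{S_1}$. Average the bound $\dist_{S_1}$ over it, and argue symmetrically for the second factor.
\end{enumerate}

\paragraph{The invariant.} Let $e_S=6\eta(2|S|-1)$. Then $e_S=6\eta$ at a leaf and $e_S=e_{S_1}+e_{S_2}+6\eta$ otherwise. We claim the following at every cluster.
\begin{enumerate}
\item[(i)] Each record $(u,c,\mu)$ has $c=\sum_{i\in S}c_i(u_i)$ and $\dist_S(\mu,P_u)\le e_S$.
\item[(ii)] For each decision $u^*$ on $S$, some record $(u,c,\mu)$ has $c\le\sum_{i\in S}c_i(u_i^*)$ and $\dist_S(\mu,P_{u^*})\le e_S$.
\end{enumerate}
Statement (i) follows by induction from (a) and (c). For (ii), take the candidate for $u^*$ itself at a leaf. At any other cluster, take the candidate formed from the two records that (ii) provides at the children. By (a) and (c), its compressed message is within $e_S-3\eta$ of $P_{u^*}$. The record stored for its key costs no more, and by (b) it is within a further $3\eta$.

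\paragraph{The root.} Suppose that the message of a root record is within $e_S$ of $P_v$ for a decision vector $v$. Then $|\hat W^\nu-\E_vW^\nu|\le e_S+\eta\le12n\eta$. By \eqref{eq:Q}, this is at most $\min(\delta/8,\ \epsilon/(8\kappa))$. Lemma~\ref{lem:smooth}(3) now gives
\begin{equation}\label{eq:root}
p_\epsilon(v)-\tfrac38\delta\le\hat p\le p_0(v)+\tfrac38\delta,\qquad
|2\kappa\hat W^2-\E_vc_0(X_1)|\le\epsilon/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
Restrict each menu to the given decision, and return the value $\hat p$ of the single root record. The bounds in part 1 follow from (i) and \eqref{eq:root}. A compressed message has at most $N+1$ atoms per hidden state, so a merged message involves at most $K^2(N+1)^2$ scenarios. Their signatures are computed by Lemma~\ref{lem:sep}. Each compression solves $K$ linear programs of polynomial size. The stored weights have $O(Q)$ bits, so bit lengths do not grow along the tree. There are $2n-1$ clusters, which proves part 1.

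For part 2, let $\mathcal N$ be the product of the denominators of all entries of the probability tables, so that $\log_2\mathcal N\le\mathcal L$. The probability of any set of scenarios is a sum of products, each of which uses a table entry at most once. Hence $p_0(u)$ and $p_\epsilon(u)$ are integer multiples of $1/\mathcal N$. Apply part 1 with $\delta=1/(3\mathcal N)$ and round the result to the nearest multiple of $1/\mathcal N$. The rounded value lies in $[p_\epsilon(u),p_0(u)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Suppose that \eqref{eq:ccopf} has an optimal solution $u^*$. By \eqref{eq:root} with $v=u^*$, the record that (ii) provides has $\hat p\le\alpha+3\delta/8$ and $\hat c\le\OPT+\lambda\epsilon/2$. So the algorithm does not report infeasibility, and the record it returns has $\hat c\le\OPT+\lambda\epsilon/2$.

For any returned decision $u$, statement (i) and \eqref{eq:root} with $v=u$ give
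\[
p_\epsilon(u)\le\hat p+3\delta/8\le\alpha+\delta,\qquad \mathrm{Cost}(u)\le\hat c+\lambda\epsilon/2 .
\]
This proves parts 1 and 2.

Since $\|\Phi_S\|\le N$ and $\log(1/\eta)\le Q$, the number of keys at a cluster is at most
\[
(2N^2/\eta+2)^{KN}=\exp\big(KQ^{O(r)}\big).
\]
The number of candidates is at most the square of this, or the size of a menu at a leaf. Each candidate is processed in time $\poly(\mathcal L,Q)$. This proves part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Both reductions use a path of $v$ buses attached to a substation at voltage $1$. All injections satisfy $|s_j|\le1$. For a parameter $\rho\le1/16$, give each line the resistance $\rho/(2v^2)$. At the no-load reference point, $\gamma_0=0$ and $\gamma_1\le\rho/2$, so Lemma~\ref{lem:AC} applies with $\kappa\le6$. The only limit is $|I|\le I^{\max}$ on the first line, whose scale is $A=v/(1-\rho)^2\le2v$. Since $I=\sum_j\overline{s_j}/\overline{V_j}$ up to sign and $|V_j-1|\le\rho$,
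\begin{equation}\label{eq:current}
\Big|\,|I|-\big|\textstyle\sum_js_j\big|\,\Big|\le2\rho\sum_j|s_j| .
\end{equation}

\emph{Part 1.} Given positive integers $a_1,\dots,a_v$ and $b$, it is $\#\mathrm P$-hard to count the vectors $x\in\{0,1\}^v$ with $\sum_ja_jx_j\le b$ (see \cite{SVV}). Put $a=\sum_ja_j$. Let $s_j=a_jx_j/a$ for independent uniform bits $x_j$, and set
\[
I^{\max}=\frac{b+1/2}{a},\qquad\rho=\frac1{16a},\qquad\epsilon=\frac1{8av}.
\]
The error in \eqref{eq:current} is at most $1/(8a)$. If $\sum_ja_jx_j\le b$, the limit holds. Otherwise the normalized violation is at least $3/(16av)>\epsilon$. Hence $p_\epsilon=p_0=\Pr[\sum_ja_jx_j>b]$, which determines the count.

\emph{Part 2.} Take a graph with $v$ vertices, $m$ edges and no isolated vertices, so that $v\le2m$. For each edge $e$ and color $c\in\{1,2,3\}$ choose a different point $\phi_{e,c}$ from
\[
\Big\{\frac{1+\ic\tau}{1-\ic\tau}:\ \tau=\frac1{3m},\frac2{3m},\dots,1\Big\}.
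\]
These are rational points of the unit circle at mutual distance at least $1/(3m)$. The sum of two different ones has modulus at most $2-\beta$, where $\beta=1/(36m^2)$. Set
\[
q=\frac1{16m^3},\qquad I^{\max}=2-\frac\beta2,\qquad\rho=\frac\beta{16},\qquad\epsilon=\frac\beta{32m},\qquad\alpha=\frac{q^2}4 .
\]
The decision at bus $j$ is a color $c$. For each edge $e$ at vertex $j$, the bus then injects $\phi_{e,c}$ with probability $q$. With the remaining probability it injects nothing. When at most two buses inject, the error in \eqref{eq:current} is at most $\beta/4$.

If the coloring is proper, no two buses can inject the same value. A violation then needs at least three active buses, and so
\[
p_0\le(2mq)^3/6=q^2/12\le\alpha .
\]
If some edge $e$ is monochromatic with color $c$, then with probability at least $q^2(1-2mq)\ge7q^2/8$ both its ends inject $\phi_{e,c}$ and all other buses inject nothing. In that event $|I|\ge2-\beta/4$, so the normalized violation is at least $\beta/(8v)>\epsilon$. Hence $p_\epsilon>2\alpha$.

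An algorithm for the stated task therefore finds a proper $3$-coloring whenever one exists. Here $1/\epsilon=1152\,m^3$, and $\mathcal L$ and $1/\alpha$ are polynomial in $m$. The claims follow because $3$-colorability is NP-complete and, under the Exponential Time Hypothesis, cannot be decided in time $2^{o(m)}$ \cite{IPZ}. \qed

\end{document}
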